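# MINIMUM ENERGY APPROXIMATION OF INVARIANT DENSITIES WITH INFINITE ENERGY FOR COLLET–ECKMANN MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy method of Bose and Murray approximates an invariant density by the function of least $L^2$ norm satisfying finitely many invariance constraints. Its convergence theory requires a square integrable density, which excludes the logistic maps. We determine what the method does for Collet–Eckmann maps in the family $T(x)=\frac r4(1-|2x-1|^q)$, $q>1$. The generating functions may be, for example, step functions on $n$ equal cells or polynomials of degree $n$.

The approximations converge in $L^1$ to the invariant density if and only if $q\le2$. In the logistic case $q=2$ the density has infinite energy, and the $L^1$ error is asymptotic to $2\log\log\log n/\log\log n$. The constant $2$ is the same for every Collet–Eckmann parameter and every admissible basis.

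**Key words.** invariant density, minimum energy, moment constraint, duality, logistic map, Collet–Eckmann condition

**AMS subject classifications.** Primary 37M25; Secondary 37E05, 41A25, 49K27

## 1. Introduction.

Let $T$ be a nonsingular transformation of $X=[0,1]$ with a unique invariant probability density $f_*$. Given a finite-dimensional space $\mathcal H_n$ of *generating functions*, the energy method of Bose and Murray [3, 4] approximates $f_*$ by the solution $f_n$ of

$$
\begin{aligned}&\text{Minimize }\ \tfrac12\int_X f^2\,dx\\ &\text{Subject to }\int_X f\,dx=1\ \text{ and }\int_X f\,(h\circ T-h)\,dx=0\ \text{ for all }h\in\mathcal H_n.\end{aligned}\tag{$P_n$}
$$

No sign condition is imposed, so $f_n$ is found from one linear system. The method converges when $f_*\in L^2$. It is observed in [4, Section 2.3] that logistic densities have infinite energy but finite entropy, and this motivates the harder entropy problem studied there. We ask: *does the energy method actually fail when the energy is infinite?*

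The convergence theorems known to us for such problems assume that the objective is finite at an exact solution. This holds for best entropy estimates [2], for maximum entropy approximation of invariant and conditionally invariant densities [7, 4, 5], and for least squares moment problems [3, 10]. The assumption confines the approximations to a weakly compact level set. The related moment hierarchy of [13] approximates measures in the weak topology. Here $\|f_n\|_{L^2}$ may be unbounded, and we seek convergence of densities in norm.

We answer the question for the Collet–Eckmann maps in the family

$$T(x)=\tfrac r4\,(1-|2x-1|^q),\qquad 0<r\le4,\quad q>1,\tag{1.1}$$

under conditions (H1)–(H2) on $\mathcal H_n$, which uniform partition bases and polynomial bases satisfy. The energy of $f_*$ is finite exactly when $q<2$. For $q>2$ the error $\|f_n-f_*\|_{L^1}$ stays away from zero (Theorem 3.2). Our main result (Theorem 3.8) is that the method does converge in the logistic case $q=2$, with

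$$\|f_n-f_*\|_{L^1}\sim\frac{2\log\log\log n}{\log\log n}.$$

We also find the value of $(P_n)$ up to a bounded error, and the leading term of $f_n-f_*$.

That leading term explains the threshold. A mesh of size $1/n$ resolves about $k=\chi^{-1}\log n$ iterates, where $\chi$ is the Lyapunov exponent. The relative error of $f_n$ turns out to be minus the relative fluctuation of a truncated Birkhoff sum *of $f_*$ itself* over these iterates. When $q=2$, the distribution of $f_*$ under the invariant measure has a tail of order $1/t$. As in Feller's treatment of the St Petersburg game [8], the mean is infinite but a weak law of large numbers survives.

Section 2 fixes the setting. Section 3 contains the main argument, which starts from a symmetry inequality for the dual variable. Section 4 gives examples. Some estimates for logistic maps are deferred to Appendix I.

## 2. Formulation of the problem.

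### 2.1. The maps.

Let $T$ be as in (1.1), and put $c=\frac12$, $c_i=T^ic$ and $D_i=|(T^i)'(c_1)|$. Our standing assumption is the *Collet–Eckmann condition*: $D_i\ge C^{-1}\Lambda^i$ for some $\Lambda>1$. Constants $C<\infty$ and $\theta\in(0,1)$ are independent of $n$ and may change from line to line.

There is a unique absolutely continuous invariant probability $d\nu=f_*\,dx$ [17]. We write $|B|$ and $\|\cdot\|_{L^s}$ for Lebesgue measure and its norms. We write $\nu(v)=\int v\,d\nu$, and $\|\cdot\|_s$ is the norm of $L^s(\nu)$. The Frobenius–Perron operator is $P$, and

$$Uv=v\circ T,\qquad\nabla v=Uv-v,\qquad S_m=\sum_{i=0}^{m-1}U^i,\qquad A_m=S_m/m.$$

A *lap* is a maximal interval of monotonicity. We use the following published facts.

**(T1)** [11, 14] The support $Y$ of $\nu$ is a cycle of intervals $Y_1,\dots,Y_p$, on each of which $T^p$ is mixing. It contains a neighbourhood of $c$, and $f_*\ge C^{-1}$ on $Y$. Also $\chi=\nu(\log|T'|)>0$ and $|X\setminus T^{-j}Y|\le C\theta^j$.

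**(T2)** [17], [14, Section V.4] For all measurable $B$ and $j\geq0$, both $|T^{-j}B|$ and $\nu(B)$ are at most $C|B|^{1/q}$.

**(T3)** [16] The laps of $T^j$ have length at most $C\theta^j$.

**(T4)** [12, 6] If $\Pi$ is conditional expectation onto $\{Y_1,\dots,Y_p\}$, then

$$|\nu((v-\Pi v)\,U^jw)|\le C\theta^j(\|v\|_\infty+\operatorname{var}v)\,\|w\|_\infty.$$

The last statement is exponential mixing of $T^p$ on each $Y_s$. The version for Hölder $v$ implies this one by mollification and (T2).

Applying (T2) to level sets gives

$$\nu(f_*>t)\le Ct^{-1/(q-1)},\qquad \|v\|_1+\|Uv\|_{L^1}\le C\|v\|_\infty^{1-1/q}\|v\|_{L^1}^{1/q}.\tag{2.1}$$

By (T1) and $Pf_*=f_*$, we have $f_*(x)\ge C^{-1}(c_1-x)^{1/q-1}$ just to the left of $c_1$. Hence $f_*\in L^2$ if and only if $q<2$. Define

$$g_t=\min(f_*,t),\qquad \ell(t)=\nu(g_t)=\int_0^t\nu(f_*>s)\,ds,$$

and note that $\|g_t\|_{L^2}^2\le\ell(t)$.

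### 2.2. The generating functions.

Fix a constant $C_1$. Call a bounded function *$n$-simple* if it is monotone on each element of some partition of $X$ into at most $C_1n$ intervals. We assume:

**(H1)** Every $h\in\mathcal H_n$ is $n$-simple.

**(H2)** For every $v$ of bounded variation there is $h\in\mathcal H_n$ with $\|h\|_\infty\le C\|v\|_\infty$ and $\|h-v\|_{L^1}\le C\operatorname{var}(v)/n$.

## 3. Main results.

### 3.1. The dual problem.

Let $b_n$ be the element of least $L^2$ norm in $1+\nabla\mathcal H_n$. It is nonzero because $\nu(b_n)=1$. It is orthogonal in $L^2$ to $\nabla\mathcal H_n$, so $b_n/\|b_n\|_{L^2}^2$ is feasible for $(P_n)$. This function lies in the span of the constraint functions, and is therefore optimal. Thus

$$f_n=e_nb_n=e_n+\nabla h_n,\qquad h_n\in\mathcal H_n,\qquad e_n:=\|f_n\|_{L^2}^2=\|b_n\|_{L^2}^{-2}.$$

The next lemma shows that $b_n$ cannot concentrate its $\nu$-mass on a very small set.

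**Lemma 3.1.** *There is a multiple $N\asymp\log n$ of $p$ such that the following hold for every $n$-simple $h$.*

1. $\nu\big(\min\{(1+\nabla h)^+,2N\}\big)\ge1-C/n$.
2. *If $\mu_s$ is a $\nu$-median of $h$ on $Y_s$ and $M>0$, then*
$$\sum_s\nu(Y_s\cap\{|h-\mu_s|>M\})\le2\nu(|U^Nh-h|>M)+C/n.$$

*Proof.* Let $F_s$ be the distribution function of $h$ under $\nu(\cdot\,|Y_s)$, and let $F(\cdot\,|y)$ be its conditional distribution function given $T^Nx=y$. The sets $\{h\le t\}$ and $\{h<t\}$ are unions of at most $C_1n$ intervals. By (T4), we can choose $N$ so that

$$\sum_s\int_{Y_s}|F(t|y)-F_s(t)|\,d\nu(y)\le n^{-2}$$

for all $t$, and likewise for left limits. Apply this at the quantiles of $F_s$ of orders $i/n$. Monotonicity then gives $\sum_s\int_{Y_s}\sup_t|F(t|y)-F_s(t)|\,d\nu(y)\le C/n$. Consequently, if $\omega:\mathbb R^2\to[-1,1]$ is Borel and monotone in its first variable,

$$\nu\big(\omega(h,U^Nh)\big)=p\sum_s\iint_{Y_s\times Y_s}\omega(h(x),h(y))\,d\nu(x)\,d\nu(y)+O(1/n).$$

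Part (2) follows on taking $\omega(a,b)=\mathbf 1\{\pm(a-b)>M\}$.

For (1), let $\omega(a,b)$ be $(b-a)/N$ clipped to $[-1,1]$. The double integrals vanish by antisymmetry. Moreover,

$$1+\omega(h,U^Nh)=N^{-1}\min\{(S_N(1+\nabla h))^+,2N\}\le A_N\min\{(1+\nabla h)^+,2N\}.$$

Integrating proves (1). □

Discarding the set $\{f_*>t\}$ in part (1), we obtain

$$\int(1+\nabla h)^+g_t\,dx\ge1-2N\nu(f_*>t)-C/n.\tag{3.1}$$

When $1+\nabla h=b_n$, the left side is at most $(\ell(t)/e_n)^{1/2}$. The choice $t=(CN)^{q-1}$ and (2.1) give

$$e_n\le C\log\log n\quad(q=2),\qquad e_n\le C(\log n)^{q-2}\quad(q>2).\tag{3.2}$$

### 3.2. Critical orders other than two.

The first assertion below is the finite energy argument of [3], included for completeness.

**Theorem 3.2.** *Let $T$ be a Collet–Eckmann map of the form (1.1), and assume (H1)–(H2). If $q<2$, then $f_n\to f_*$ in $L^2$. If $q>2$, then $\liminf_n\|f_n-f_*\|_{L^1}>0$.*

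*Proof.* If $q<2$, then $\|f_n\|_{L^2}\le\|f_*\|_{L^2}$. By (H2) and (2.1), every weak limit point is a fixed point of $P$ with integral one, and so equals $f_*$. Weak convergence and the norm bound give strong convergence.

Let $q>2$. Fix $\varepsilon\in(0,1)$ and put

$$m=\lfloor\tfrac12\log n\rfloor,\qquad\rho=\varepsilon/m,\qquad B=[c-\rho,c+\rho],\qquad\Omega=\bigcup_{0\le j<m}T^{-j}(TB).$$

The constants below do not depend on $\varepsilon$, provided $n$ is large.

Decomposing according to the last visit to $TB$ gives $\mathbf 1_\Omega=\sum_{j<m}U^j\mathbf 1_{B_j}$ with $B_j\subseteq TB$. Thus $\mathbf 1_\Omega=\sum_j\mathbf 1_{B_j}+\nabla v$, where $v=\sum_jS_j\mathbf 1_{B_j}$ satisfies $|v|\le m^2$ and $\operatorname{var}v\le Cm^22^m\le\sqrt n$. By (H2), (2.1) and (3.2), $\int f_n\nabla v\,dx\to0$. Therefore

$$\int_\Omega f_n\,dx\le m\,|TB|^{1/2}e_n^{1/2}+o(1)\le C\varepsilon^{q/2}+o(1).$$

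We next bound $\nu(\Omega)$ from below. Since $T^{-1}(TB)=B$, (T1)–(T2) give $\nu(B)\asymp\rho$. Since $|T'(c_j)|=D_j/D_{j-1}$, we have $|c_j-c|\ge C^{-j}$. Visits to $B$ are therefore at least $C^{-1}\log(1/\rho)$ steps apart. Use this for $j\le C\log(1/\rho)$ and (T4) for larger $j$ to obtain

$$\sum_{j<m}\nu(B\cap T^{-j}B)\le C\rho+Cm\rho^2\le C\rho.$$

Hence $\|S_m\mathbf 1_B\|_2^2\le Cm\rho$, and Cauchy–Schwarz yields $\nu(\Omega)=\nu(S_m\mathbf 1_B>0)\ge\varepsilon/C$. The lower limit of the error is at least $\varepsilon/C-C\varepsilon^{q/2}$, which is positive for small $\varepsilon$. □

### 3.3. The value of $(P_n)$ for logistic maps.

For the rest of Section 3, $q=2$ and $n$ is large. Put

$$k=\lfloor\chi^{-1}\log n\rfloor,\qquad k_\pm=k\pm k^{3/4},\qquad L=\log k,\qquad\delta=(\log L)/L.$$

Numbers of iterates are rounded to integers without comment. Let $\mathcal Z_j$ be the $\sigma$-algebra generated by the laps of $T^j$, and let $E_j$ be the corresponding conditional expectation under $\nu$.

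A quantity is *tame* if it is bounded by a fixed power of $k$, and *negligible* if it is $O(k^{-A})$ for every $A$. We write $\doteq$ for equality up to a negligible error, measured in $L^2(\nu)$ for functions. We omit negligible additive terms from inequalities. By (T1) and (2.1), a tame function is negligible in $L^1(Y,dx)$ if and only if it is negligible in $L^2(\nu)$.

The following lemma is proved in Appendix I.

**Lemma 3.3.**

1. *The limit $\alpha=\lim_{t\to\infty}t\,\nu(f_*>t)$ exists, and $0<\alpha<\infty$.*
2. *For all large $t$ and all $m\geq1$, $\|A_mg_t-\ell(t)\|_2^2\le Ct/m$.*
3. *If $j\ge L^2$ and $t,v$ are tame, then $E_jg_t\doteq g_t$, $E_j(1/f_*)\doteq1/f_*$ and $E_{j+1}Uv\doteq UE_jv$.*
4. *If $h$ is tame and $n$-simple, then $E_{k_+}h\doteq h$.*
5. *We have $\int_Yf_n\,dx\doteq1$. If $v$ is tame and $\mathcal Z_{k_-}$-measurable, then $\int_Yf_n\nabla v\,dx\doteq0$.*

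We also need two consequences of (T4). Let $\phi$ be tame and $\mathcal Z_j$-measurable, with $j\ge L^2$. Let $V$ be a tame function of $T^ix$, with $i\ge C_0j$ for a sufficiently large constant $C_0$. Then

$$|\nu(\phi V)-\nu(\phi)\nu(V)|\le p\,\|\phi\|_1\|\nabla V\|_1,\tag{3.3}$$

$$\|A_m\phi-\nu(\phi)\|_2^2\le Cj\,\|\phi\|_2^2/m.\tag{3.4}$$

Indeed, $\operatorname{var}\phi\le2^jk^C$, so $\nu(\phi V)\doteq\nu(\phi\,\Pi V)$. Consecutive values of $\Pi V$ differ by $p\int_{Y_s}\nabla V\,d\nu$, which gives (3.3). For (3.4), the correlations of $\phi-\Pi\phi$ beyond lag $C_0j$ have negligible sum, while $S_p(\Pi\phi-\nu(\phi))=0$. When applying (3.3) to squares we use $\|\nabla(V^2)\|_1\le2\|V\|_2\|\nabla V\|_2\le4\|V\|_2^2$.

We truncate $f_*$ at three levels:

$$K_1=kL^{-50},\qquad K_0=kL,\qquad K_2=kL^9,\qquad\ell_i=\ell(K_i).$$

By Lemma 3.3(1), each $\ell_i\sim\alpha L$, and their differences are $O(\log L)$. Set

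$$\beta=\ell_1^{-1}E_{L^2}g_{K_1},\qquad G=E_{L^2}g_{K_0},\qquad\hat g=E_{L^2}g_{K_2}.$$

Then $\nu(\beta)=1$ and $C^{-1}\le\ell_1\beta\le G\le\hat g$ on $Y$. Define $\langle v,w\rangle=\nu(vw/\hat g)$, with norm $\|\cdot\|_*$. Each $E_j$ with $j\ge L^2$ is an orthogonal projection for this inner product. For tame $v$,

$$\int_Yv^2dx\le\|v\|_*^2\le\int_Yv^2dx+C\|v\|_\infty^2/K_2^2.\tag{3.5}$$

Finally, for a length $R$ put $d=R/L$, and define the delayed, tapered average

$$\mathcal A_R=U^dA_dA_{R-3d}=\sum_{d\le i\le R-d}w_iU^i.$$

Its weights sum to one, and

$$0\le w_i\le\frac1{R-3d},\qquad\|\nabla\mathcal A_Rv\|_2\le\frac CR\,\|A_dv-\nu(v)\|_2.\tag{3.6}$$

The next lemma moves a test function onto the peaks of $f_*$, where it has smaller Lebesgue norm. The function $a$ in its proof is a corrector, as in homogenization theory.

**Lemma 3.4.** *Let $kL^{-5}\le R\le2k$. Let $v$ be tame and $\mathcal Z_j$-measurable, with $j+R-d\le k_-$. If $V=\mathcal A_Rv$ satisfies $\|V\|_2+k\|\nabla V\|_2\le L^6$, then*

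$$\int_Yf_n\,(\beta V-v)\,dx=O(L^{-6}).$$

*Proof.* Since $V-v=\nabla\sum w_iS_iv$, Lemma 3.3(5) allows us to replace $v$ by $V$. Let $m=kL^{-20}$ and $a=-m^{-1}\sum_{i<m}S_i(\beta-1)$. Then $\nabla a=\beta-A_m\beta$, so

$$\beta V-V=\nabla(aV)+(A_m\beta-1)V-Ua\cdot\nabla V.$$

The first term contributes negligibly, again by Lemma 3.3(5). As $\|\beta\|_2^2\le K_1$, (3.4) gives $\|A_m\beta-1\|_2\le CL^{-14}$ and $\|a\|_2\le CkL^{-34}$.

Both $A_m\beta$ and $Ua$ are $\mathcal Z_{m+L^2}$-measurable, while $V$ and $\nabla V$ are functions of $T^dx$ with $d\ge kL^{-6}$. By (3.3), applied to squares, the last two terms have norm $O(L^{-8})$ in $L^2(\nu)$, and hence in $L^2(Y,dx)$. Now use Cauchy–Schwarz and (3.2). □

**Proposition 3.5.** $e_n=\ell_0+O(1)$.

*Proof.* Taking $t=K_0$ in (3.1) gives $(\ell_0/e_n)^{1/2}\ge1-C/L$, so $e_n\le\ell_0+C$.

For the reverse inequality let $v=G/\ell_0-1$ and $V=\mathcal A_{k/2}v$. By Lemma 3.3(2)–(3) and (3.6), $\|V\|_2^2\le C/L$ and $\|\nabla V\|_2\le C/k$. Put

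$$b=G/\ell_0-\beta V=1-(\beta V-v).$$

Lemma 3.4 gives $\int_Yf_nb\,dx=1+O(L^{-6})$. Since $\nu(V)=0$, (3.3) gives

$$\|b\|_*^2\le\frac1{\ell_0}+\frac2{\ell_0}\Big|\nu\Big(\frac{G\beta}{\hat g}V\Big)\Big|+\frac{\nu(\beta V^2)}{\ell_1}\le\frac1{\ell_0}+\frac C{L^2}.$$

Cauchy–Schwarz and (3.5) yield $e_n\ge\ell_0-C$. □

### 3.4. Fine scales of the solution.

We first replace the dual variable by a tame one.

**Lemma 3.6.** *There is an $n$-simple $h$ with $\|h\|_\infty\le CkL^7$ such that $f=e_n+\nabla h$ satisfies*

$$\|f\|_*^2\le e_n+CL^{-4},\qquad\|f-G\|_*\le C.$$

*Proof.* We have $\int_{\{f_*\le k^2\}}|\nabla h_n|\,d\nu\le e_n+(e_n\ell(k^2))^{1/2}\le CL$. With $M=kL^7$, Markov's inequality gives

$$\nu(S_N|\nabla h_n|>M)\le CN/k^2+CNL/M\le CL^{-6}.$$

By Lemma 3.1(2), $h_n$ is within $M$ of its median $\mu_s$ on each $Y_s$, apart from a set of measure $O(L^{-6})$. Also $|\nabla h_n|\le M$ off such a set, so consecutive medians differ by at most $3M$.

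Let $h$ be $h_n-\mu_1$ clipped to $[-3pM,3pM]$. Then $f$ always lies between $e_n$ and $f_n$. On $Y$ it equals $f_n$ outside a set of Lebesgue measure $O(L^{-6})$. Hence $\int_Yf^2dx\le e_n+CL^{-4}$, and (3.5) gives the first claim.

Applying (3.1) to $h/e_n$ gives $\int f^+g_{K_0}\,dx\ge e_n-C$. By Proposition 3.5,

$$\int_Y\big[(f^+-g_{K_0})^2+(f^-)^2\big]dx\le e_n+1-2(e_n-C)+\ell_0\le C.$$

The second claim follows from (3.5). □

Fix these $h$ and $f$. For $J\ge L^2$ put $\Delta(J)=\|f-E_Jf\|_*^2$. This is nonincreasing in $J$, and it is bounded by $\|f-G\|_*^2\le C$. Write $R(J)=k_++1-J$. Call $J$ *regular* if

$$J\ge L^3,\qquad R(J)\ge kL^{-2},\qquad\Delta(J)-\Delta(J+L^3)\le L^{-36}.$$

Since $\Delta$ is bounded, any $L^{40}$ consecutive integers satisfying the first two conditions include a regular one. For regular $J$ define

$$H^J=E_Jh-E_{J-1}h,\qquad V^J=\mathcal A_{R(J)}H^J,\qquad f^J=E_Jf+\beta V^J.$$

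Lemma 3.3(3) gives

$$E_Jf+H^J\doteq e_n+\nabla E_{J-1}h.\tag{3.7}$$

**Lemma 3.7.** *Let $J$ be regular and $R=R(J)$. Then*

1. $\|V^J\|_2^2\le CL$ *and* $\|\nabla V^J\|_2\le CL/R$;
2. $\|f_n-\mathbf 1_Yf^J\|_{L^2}^2\le C\delta\,\Delta(J)+CL^{-4}$;
3. $\Delta(J')\le C\big(\delta+R(J')/R\big)\Delta(J)+CL^{-4}$ *for* $J+L^3\le J'\le k_+$.

*Proof.* Write $H=H^J$, $V=V^J$, $H_i=U^iH$ and $\gamma=\|H\|_2^2/(R\ell_2)$. We shall bound $\Delta(J)$ from both sides by nearly $\gamma$, keeping the square remainders.

For $i\le R+1$, the function $H_i$ is $\mathcal Z_{J+i}$-measurable, and $E_{J+i-1}H_i\doteq0$ by Lemma 3.3(3). In particular, these functions are orthogonal in $L^2(\nu)$ up to negligible errors.

*Lower bound.* Let $u=f-E_Jf$. Telescoping and Lemma 3.3(4) give

$$\sum_{i=1}^R\nu(H_iu)\doteq\sum_{i=1}^R\nu(H_i\nabla h)=\nu(Hh)-\nu(H_Rh)\doteq\|H\|_2^2.$$

For $i\le L^3$, regularity gives $|\nu(H_iu)|\le\|H\|_2\|E_{J+L^3}u\|_2\le\|H\|_2K_2^{1/2}L^{-18}$. Set

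$$W=\frac1R\sum_{L^3<i\le R}H_i,\qquad y=\hat gW/\ell_2.$$

It follows that $\langle u,y\rangle\ge\gamma-CL^{-10}\sqrt\gamma$. Also $\|W\|_2^2\le\ell_2\gamma$ and $\|\nabla W\|_2\le2\|H\|_2/R$. So (3.3) gives $\|y\|_*^2=\ell_2^{-2}\nu(\hat gW^2)\le(1+C/L)\gamma$. Expanding the square,

$$\|u-y\|_*^2\le\Delta(J)-(1-C/L)\gamma+L^{-6}.\tag{3.8}$$

In particular, $\gamma\le2\Delta(J)+2L^{-6}\le C$. By orthogonality and (3.6),

$$\|V\|_2^2\le(1+C/L)\ell_2\gamma,\qquad\|\nabla V\|_2\le C\|H\|_2/(R\sqrt d)\le CL/R.$$

This proves (1).

*Upper bound.* Part (1) shows that Lemma 3.4 applies to $H$. With (3.7) and Lemma 3.3(5), it gives $\int_Yf_nf^Jdx=e_n+O(L^{-6})$.

The function $\beta E_Jf/\hat g$ is $\mathcal Z_J$-measurable, so $\langle E_Jf,\beta V\rangle\doteq0$. By (3.3) and $\ell_2/\ell_1=1+O(\delta)$,

$$\|\beta V\|_*^2\le\nu(\beta V^2)/\ell_1\le(1+C\delta)\gamma+L^{-6}.$$

Lemma 3.6 gives $\|E_Jf\|_*^2\le e_n-\Delta(J)+CL^{-4}$. Using (3.5), we conclude that

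$$\|f_n-\mathbf 1_Yf^J\|_{L^2}^2\le(1+C\delta)\gamma-\Delta(J)+CL^{-4}.\tag{3.9}$$

Adding (3.8) and (3.9) yields

$$\|f_n-\mathbf 1_Yf^J\|_{L^2}^2+\|u-y\|_*^2\le C\delta\,\Delta(J)+CL^{-4},$$

which proves (2). For (3), note that $\Delta(J')^{1/2}\le\|u-y\|_*+\|y-E_{J'}y\|_*$, and

$$y-E_{J'}y\doteq\frac{\hat g}{R\ell_2}\sum_{J'-J<i\le R}H_i.$$

The sum has $R(J')$ terms. Orthogonality and (3.3) give $\|y-E_{J'}y\|_*^2\le C\gamma R(J')/R$. □

### 3.5. Convergence and its exact rate.

**Theorem 3.8.** *Let $T(x)=rx(1-x)$ satisfy the Collet–Eckmann condition, and assume (H1)–(H2). With $k=\lfloor\chi^{-1}\log n\rfloor$, $L=\log k$ and $\alpha$ as in Lemma 3.3,*

1. $\|f_n\|_{L^2}^2=\ell(kL)+O(1)\sim\alpha\log\log n$;
2. $\displaystyle\Big\|f_n-f_*+f_*\Big(\frac{A_kg_{kL}}{\ell(kL)}-1\Big)\Big\|_{L^1}=O\Big(\frac{\sqrt{\log L}}L\Big)$;
3. $\displaystyle\|f_n-f_*\|_{L^1}\sim\frac{2\log\log\log n}{\log\log n}$.

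*Proof.* Part (1) is Proposition 3.5.

Choose regular $J_0,J_1,J_2$ with $J_0\le2L^{40}$, $R(J_1)\sim k/L$ and $R(J_2)\sim k/L^2$. Lemma 3.7(3) gives $\Delta(J_1)\le C\delta$ and then $\Delta(J_2)\le C\delta^2$. Hence

$$\|f_n-\mathbf 1_Yf^{J_0}\|_{L^2}\le C\delta^{1/2},\qquad\|f_n-\mathbf 1_Yf^{J_2}\|_{L^2}\le C\delta^{3/2}.\tag{3.10}$$

Write $F=E_{J_0}f$, $V=V^{J_0}$ and $\eta=\sqrt{\log L}/L$. Both $V$ and $f^{J_2}$ are $\mathcal Z_{J_*}$-measurable, where $J_*=k_++1-R(J_2)/L$. Since $\int g_t^2dx=\ell(t)+O(1)$, we have

$$\kappa:=\int_Y\beta^2dx=(1+O(\delta))/\ell_0.$$

*Step 1: approximation by $f_*(1+\kappa V)$.* Let $\Psi$ be $\mathcal Z_{J_*}$-measurable, with $|\Psi|\le2$ and $\nu(\Psi)=0$. Put $\bar\Psi=\mathcal A_{kL^{-4}}\Psi$, so that $\|\nabla\bar\Psi\|_2\le CL^4/k$. Lemma 3.4 and the first bound in (3.10) give

$$\int_Yf_n\Psi\,dx=\int_Yf_n\beta\bar\Psi\,dx+O(L^{-6})=\int_Y\beta F\bar\Psi\,dx+\int_Y\beta^2V\bar\Psi\,dx+O(\eta).$$

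In the last two integrals, write $dx=d\nu/f_*$, replace $1/f_*$ by $E_{L^2}(1/f_*)$, and apply (3.3). The first is $O(L^C/k)$, and the second is $\kappa\,\nu(V\bar\Psi)+O(L^C/k)$. By invariance and Lemma 3.7(1),

$$|\nu(V\bar\Psi)-\nu(V\Psi)|\le2kL^{-4}\|\nabla V\|_2\le CL^{-3}.$$

Therefore

$$\int_Y\big(f_n-f_*(1+\kappa V)\big)\Psi\,dx=O(\eta).$$

By Lemma 3.3(5), this also holds for bounded constant $\Psi$. It thus holds uniformly over all $\mathcal Z_{J_*}$-measurable $\Psi$ with $|\Psi|\le1$.

By the second bound in (3.10) and $\nu(f_*>K_2)\le C/K_2$, the function $f_n-f_*(1+\kappa V)$ is within $C\delta^{3/2}=o(\eta)$ in $L^1$ of $\mathbf 1_Y\big(f^{J_2}-\hat g(1+\kappa V)\big)$. Taking $\Psi=\operatorname{sign}\big(f^{J_2}-\hat g(1+\kappa V)\big)$ gives

$$\|f_n-f_*(1+\kappa V)\|_{L^1}=O(\eta).\tag{3.11}$$

*Step 2: identification of $V$.* Let $\mathcal A=\mathcal A_{R(J_0)}$. By (3.4), (3.6) and the bound on $\|h\|_\infty$, we have $\|\nabla\mathcal AE_{J_0-1}h\|_2\le L^Ck^{-1/2}$. Since $\nu(F)=e_n$, (3.7) gives $V=\nu(F)-\mathcal AF+o(1)$ in $L^2(\nu)$.

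Split $F-G=\xi_1+\xi_2$ into its restrictions to $\{\hat g\le K_1\}$ and $\{\hat g>K_1\}$. By Lemma 3.6, $\|F-G\|_*\le C$. Thus $\|\xi_1\|_2^2\le CK_1$, and (3.4) gives $\|\mathcal A\xi_1-\nu(\xi_1)\|_2^2\le CL^{-10}$. By Cauchy–Schwarz and Jensen's inequality,

$$\|\xi_2\|_1^2\le C\nu(\hat g\mathbf 1_{\{\hat g>K_1\}})\le C\nu\big((\hat g-K_1/2)^+\big)\le C\big(\ell_2-\ell(K_1/2)\big)\le C\log L.$$

Finally, the absolute differences between the weights of $\mathcal A$ and $A_k$ sum to $O(1/L)$, so $\|\mathcal AG-A_kg_{K_0}\|_1\le C$. Altogether,

$$\|V+A_kg_{K_0}-\ell_0\|_1\le C\sqrt{\log L}.\tag{3.12}$$

*Step 3: size of the fluctuation.* Put $t=k\log L$. Lemma 3.3(2) gives $\|A_kg_t-\ell(t)\|_2\le C\sqrt{\log L}$. The remainder $\zeta=A_k(g_{K_0}-g_t)$ is nonnegative, and

$$\nu(\zeta)=\ell_0-\ell(t)\sim\alpha\log L,\qquad\nu(\zeta>0)\le k\,\nu(f_*>t)\to0.$$

It follows that $\|\zeta-\nu(\zeta)\|_1=2\nu\big((\nu(\zeta)-\zeta)^+\big)\sim2\nu(\zeta)$. Hence

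$$\|A_kg_{K_0}-\ell_0\|_1\sim2\alpha\log L.\tag{3.13}$$

Equations (3.11)–(3.13) and $\kappa=(1+O(\delta))/\ell_0$ give (2). Dividing (3.13) by $\ell_0\sim\alpha L$ then gives (3). □

## 4. Applications.

### 4.1. Partition and polynomial bases.

Step functions on $n$ intervals of length at most $C/n$ satisfy (H1), and cell averages give (H2). This is the method of [4, Section 4.1].

Polynomials of degree at most $n$, the generating functions of [7], also satisfy (H1). For (H2), substitute $x=(1+\cos\vartheta)/2$ and convolve with the Jackson kernel.

### 4.2. Examples.

Almost every logistic map either has an attracting cycle, and then no invariant density, or is Collet–Eckmann [1]. Theorem 3.8 therefore has the following consequence.

**Corollary 4.1.** *Assume (H1)–(H2). For Lebesgue almost every $r$ such that $rx(1-x)$ has an invariant probability density, the energy method converges to it in $L^1$, with error asymptotic to $2\log\log\log n/\log\log n$.*

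**Example 4.2.** Let $T(x)=4x(1-x)$, which is Example 4 of [4]. Here $f_*=1/(\pi\sqrt{x(1-x)})$, and $\nu(f_*>t)=\frac2\pi\arcsin\frac2{\pi t}$ for $t\ge2/\pi$. Thus

$$\|f_n\|_{L^2}^2=\frac4{\pi^2}\big(\log\log n+\log\log\log n\big)+O(1).$$

**Example 4.3.** Let $T(x)=1-|2x-1|^q$. The critical orbit lands on the repelling fixed point $0$, so $T$ is Collet–Eckmann for every $q>1$. Under (H1)–(H2), $f_n\to f_*$ in $L^1$ exactly when $q\le2$. In particular, the method fails for the polynomial $1-(2x-1)^4$.

**Remark 4.4.** By (2.1), $f_*$ has finite entropy for every $q$. The entropy objective of [4] thus enlarges the range of convergence precisely when $q>2$. At $q=2$ the energy method converges, although far too slowly to be of practical use.

## Appendix I. Proof of Lemma 3.3.

Throughout, $q=2$. Descriptions of $f_*$ by square root singularities along the critical orbit are known; see Young [19], Nowicki [15] and, for Misiurewicz maps, Ruelle [18]. We derive the form needed here. Fix $\varepsilon>0$ so small that $\sigma_i:=e^{\varepsilon i}D_{i-1}^{-1/2}\le C\theta^i$.

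**Lemma I.1.** *Each of $P(\mathbf 1_{[0,c]}f_*)$ and $P(\mathbf 1_{[c,1]}f_*)$, and hence their sum $f_*$, has the form $\sum_{i\ge1}(\phi_i^++\phi_i^-)$. Here $\phi_i^\pm(c_i\pm s)$ vanishes for $s<0$, is nonnegative and nonincreasing for $s>0$, and*

$$\int_0^\rho\phi_i^\pm(c_i\pm s)\,ds\le C\sigma_i\sqrt\rho.\tag{I.1}$$

*In particular, $\phi_i^\pm(x)\le C\sigma_i|x-c_i|^{-1/2}$.*

*Proof.* Suppose $T^i$ is monotone on an interval $B$ with endpoint $c$, and put $B_j=T^jB$. Since $|T'|$ is affine on $B_j$ for $1\le j<i$,

$$|B_{j+1}|\ge|B_j|\,|T'(c_j)|\max\{\tfrac12,\,1-|B_j|/|c_j-c|\}.$$

As $c$ is not periodic, it has a neighbourhood to which visits are at least $1/\varepsilon$ steps apart. By (T3), $|B_j|\le C\theta^{i-j}$. So when $c_j$ is outside that neighbourhood, the maximum exceeds $e^{-\varepsilon}$, with boundedly many exceptions. Hence $|B_i|\ge C^{-1}e^{-2\varepsilon i}D_{i-1}|B|^2$, that is,

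$$|B|\le C\sigma_i|T^iB|^{1/2}.\tag{I.2}$$

Let $Z$ be a lap of $T^m$. By the minimum principle for negative Schwarzian derivative, $P^m\mathbf 1_Z$ first decreases and then increases on $T^mZ$. Cut it into these two pieces, each attached to an endpoint of $Z$. Discard the laps containing $0$ and $1$, whose total length tends to zero.

Every remaining endpoint $z$ satisfies $T^{m-i}z=c$ for exactly one $i\in[1,m]$. Group the pieces by $i$ and by their side of $c_i$. If $x$ contributes to such a group within distance $\rho$ of $c_i$, then (I.2) places $T^{m-i+1}x$ within $C\sigma_i^2\rho$ of $c_1$. So (T2) gives (I.1) for each group, uniformly in $m$. The same holds if we retain only the laps with $T^{m-1}Z$ on a given side of $c$.

By (T2) and uniqueness, the Cesàro averages of $P^m1$ converge weakly to $f_*$. Helly's selection theorem and dominated convergence complete the proof. □

*Proof of part (1).* The average of $\phi_i^\pm$ over $(c-\rho,c+\rho)$ converges as $\rho\to0$. It is bounded by $C\sigma_i|c_i-c|^{-1/2}\le C\sigma_{i+1}$. Hence $\nu((c-\rho,c+\rho))/\rho$ has a finite limit, which is positive by (T1).

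For $z\in X$, consider the ratios $\nu((z,z+\rho))/\sqrt\rho$ and $\nu((z-\rho,z))/\sqrt\rho$ as $\rho\to0$. Let $\omega(z)$ be the sum of their oscillations (upper minus lower limit). By dominated convergence, only terms with $c_i=z$ contribute to these ratios in the limit, so $\omega(z)\le C\sum_{i:c_i=z}\sigma_i$. The preceding paragraph gives $\omega(c_1)=0$. Invariance therefore gives, for every $z$,

$$\omega(z)\le\sum_{Ty=z,\ y\ne c}|T'(y)|^{-1/2}\omega(y).$$

Iterating $m$ times yields $\omega(z)\le C\sum_i\sigma_{i+m}\to0$. The ratios thus have limits $a^\pm(z)$, and $a^-(c_1)>0$. By monotonicity,

$$\sum_{i:c_i=z}\phi_i^\pm(z\pm\rho)=\big(\tfrac12a^\pm(z)+o(1)\big)\rho^{-1/2}.$$

The terms with $c_i\notin\{c_1,\dots,c_m\}$ have total integral at most $C\theta^m|B|^{1/2}$ over any set $B$. Their sum therefore exceeds $t$ on a set of Lebesgue measure at most $C\theta^{2m}t^{-2}$. Letting $t\to\infty$ and then $m\to\infty$ shows that

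$$t^2|\{f_*>t\}|\to\tfrac14\sum_{z,\pm}a^\pm(z)^2.$$

Integration gives (1), with $\alpha=\frac12\sum_{z,\pm}a^\pm(z)^2$. □

*Proof of part (3).* By (I.1) and monotonicity, translation by $\rho$ changes each of the three functions in Lemma I.1 by at most $C\sqrt\rho$ in $L^1$. By mollification and (T3), each is within $C\theta^j$ in $L^1$ of its Lebesgue average over the laps of $T^j$.

Let $\bar f$ and $\bar f_0$ be these averages for $f_*$ and $P(\mathbf 1_{[0,c]}f_*)$. Put $\pi=P(\mathbf 1_{[0,c]}f_*)/f_*$. Approximate $g_t$, $1/f_*$ and $\pi$ by $\min(\bar f,t)$, $1/\max(\bar f,C^{-1})$ and $\bar f_0/\bar f\in[0,1]$ respectively. Using (2.1), we get, for $t\ge1$,

$$t^{-1}\|g_t-E_jg_t\|_1+\|1/f_*-E_j(1/f_*)\|_1+\|\pi-E_j\pi\|_1\le C\theta^j.\tag{I.3}$$

If $\phi$ is $\mathcal Z_j$-measurable and $|\phi|\le1$, then

$$\nu\big(\mathbf 1_{[0,c]}\,U\phi\cdot U(v-E_jv)\big)=\nu\big((\pi-E_j\pi)\,\phi\,(v-E_jv)\big)=O(\theta^j\|v\|_\infty).$$

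The same bound holds with $[c,1]$ in place of $[0,c]$. Hence $\|E_{j+1}Uv-UE_jv\|_1\le C\theta^j\|v\|_\infty$. □

*Proof of part (2).* By Lemma I.1, $g_t\le C\sum_i\varphi_i$, where $\varphi_i=\min(\theta^i|x-c_i|^{-1/2},t)$. By (T2), for all $z$ and all $b,s>0$,

$$\|\min(b|x-z|^{-1/2},s)\|_2^2\le Cbs.\tag{I.4}$$

Let $m_0=\varepsilon'\log t$, with $\varepsilon'$ a small constant, and suppose $i,j\le m_0$. We have $|(T^j)'(c_i)|=D_{i+j-1}/D_{i-1}$ and $|(T^j)''|\le C^j$. So $|(T^j)'|\ge Q:=C^{-i}\Lambda^j$ on $B=\{|x-c_i|\le1/t\}$. Consequently $|T^jx-c_i|\ge Q|x-z|$ on $B$, for some $z$. Off $B$, we have $\varphi_i\le\sqrt t$. Cauchy–Schwarz and (I.4) give

$$\nu(\varphi_i\,U^j\varphi_i)\le C\theta^i\big(t\min(1,Q^{-1/4})+t^{3/4}\big).$$

Summing over $j$ gives $\|S_{m_0}\varphi_i\|_2^2\le Cm_0\,i\theta^it$. For $i>m_0$ this bound follows directly from (I.4). Thus $\|S_{m_0}g_t\|_2^2\le Cm_0t$.

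Let $m_1=C'\log t$, with $C'$ a large constant. The triangle inequality gives $\|S_{2m_1}g_t\|_2^2\le Cm_1t$. Since $g_t\geq0$, it follows that $\sum_{j<m_1}\nu(g_tU^jg_t)\le Ct$.

The correlation of $g_t-\Pi g_t$ at lag $j$ is at most $\nu(g_tU^jg_t)$. It is also at most $Ct^2\theta^j$: replace $g_t$ by $E_{\varepsilon'j}g_t$ using (I.3), and apply (T4). The positive parts of these correlations therefore sum to at most $Ct$. Finally, $|S_m(\Pi g_t-\ell(t))|\le C\log t$. □

*Proof of parts (4) and (5).* Put $u=k^{2/3}$, and let $Z_m(x)$ be the lap of $T^m$ containing $x$. We claim that for $m=k_\pm$, outside a set of negligible $\nu$-measure,

$$e^{-m\chi-3u}\le|Z_m(x)|\le e^{-m\chi+2u}.\tag{I.5}$$

Let $\psi=\max(\log|T'|,-L^2)$, so that $\nu(\psi)\doteq\chi$. Let $U^*$ be the adjoint of $U$ in $L^2(\nu)$. By (T4) and interpolation, $\|(U^*)^j(\psi-\Pi\psi)\|_s\le CL^2\theta^{j/s}$ for $2\le s<\infty$. Gordin's martingale decomposition [9] and Burkholder's inequality give $\|S_j\psi-j\chi\|_s\le C_sL^2\sqrt k$ for $j\le2k$. Hence, outside a negligible set,

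$$|T'(T^jx)|\ge e^{-L^2}\quad\text{and}\quad\big|\log|(T^j)'(x)|-j\chi\big|\le u\qquad(j\le2k).$$

For such $x$, let $B$ be its neighbourhood of radius $e^{-m\chi-3u}$. Inductively, for $j<m$, the map $T^j$ has distortion at most $2$ on $B$, and $|T^jB|\le4e^{-2u}$. So $T^jB$ misses $c$, and $\log|T'|$ varies on it by at most $e^{-u}$, which continues the induction. This gives the lower bound in (I.5). The upper bound follows from $\int|Z_m(x)|\,|(T^m)'(x)|\,dx\le1$, Markov's inequality and (T2).

For (4), we have $\operatorname{var}h\le nk^C$. Replace $h$ by one of its values on each lap of $T^{k_+}$. On the laps satisfying (I.5), the total $L^1$ error is at most $nk^Ce^{-k_+\chi+2u}$, which is negligible. The other laps have negligible $\nu$-measure.

For (5), let $v'$ equal $v$ on the laps of $T^{k_-}$ satisfying (I.5), and zero elsewhere. There are at most $ne^{-\chi k^{3/4}/2}$ such laps. Let $\tau$ be the first entry time to $Y$, and let $s\in\{0,1\}$. Define

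$$\tilde v=v'\circ T^\tau+s\tau\ \text{ on }\{\tau\le L^2\},\qquad\tilde v=0\ \text{ elsewhere}.$$

By (T1), $s+\nabla\tilde v=\mathbf 1_Y(s+\nabla v)$ outside a set of negligible Lebesgue measure. The extension multiplies the bound on the number of steps by at most $C^{L^2}$, so $\operatorname{var}(\tilde v)/n$ is negligible.

By (H2) and (2.1), there is $h\in\mathcal H_n$ for which $s+\nabla h-\mathbf 1_Y(s+\nabla v)$ is negligible in $L^2$. Since $\int f_n(s+\nabla h)\,dx=s$, and $e_n$ is tame by (3.2), part (5) follows. □
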